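# A Short Analysis of Incentives in Content Production and Sharing among Identical Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and van der Schaar showed that payment, repeated interaction, and intervention can each sustain efficient content sharing among selfish peers. Their model has $N\ge2$ identical peers, a strictly concave benefit, and linear costs under which transfer is cheaper than production. We give a short, self-contained proof in the same model, with pure strategies. A single identity for a peer's payoff determines the efficient allocations and rules out profitable deviations under all three schemes. We obtain that 1) under the optimal linear price, the equilibrium outcomes are exactly the efficient allocations; 2) under repetition with the limit of means criterion, every efficient and individually rational allocation is sustained; and 3) under their intervention rule, the symmetric efficient allocation is the only efficient equilibrium outcome. The last claim cannot be strengthened to uniqueness among all outcomes, because no sharing is also an equilibrium outcome. We also prove their results on the core of the cooperative game and on enforced sharing in a network of fixed size.

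**Index Terms:** Free riding, game theory, Lindahl prices, peer-to-peer networks, public goods.

## I. Introduction

A peer-to-peer (P2P) network lets content produced once be consumed many times. The benefit of each transfer goes to the downloader, while part of its cost falls on the uploader. Selfish peers may therefore leave a valuable network unused, and a protocol designer has to give them a reason to share.

This problem has been studied in several economic models. Golle, Leyton-Brown, and Mironov [3] analyze payment mechanisms, and Antoniadis, Courcoubetis, and Mason [4] compare prices with contribution rules. Park and van der Schaar [1], building on their companion paper [2], let peers choose how much to produce, share, and download. Later work supports the social optimum by link-dependent prices [5] and by prices on content and links [6].

The main theorem of [1] is that payment, repeated interaction, and intervention each sustain an efficient outcome. It consists of Propositions 6–8 of that paper, with Propositions 1 and 2 as benchmarks. In [1], the benchmarks and the pricing result rest on [2], the intervention result is deduced from the pricing result, and the repeated game is handled through an auxiliary game with enforced sharing levels.

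In this paper, we replace that chain by one identity (Lemma 1). It writes a peer's payoff under the optimal price as a function of its own consumption, minus a penalty for each copy of its content that goes undelivered. Summing the identity over peers gives the efficient allocations. Applying it to one peer gives the incentive constraint for each scheme. The three schemes are thus treated independently, and production and sharing need not be solved for by backward induction.

We keep the numbering of [1] and prove its Propositions 1–10, which cover all four conclusions of its abstract. We do not treat its Proposition 11 on network formation or the extensions in its remarks. Table I lists the main simplifications. We know of no proofs of these results other than those in [1] and [2]. The text of [2] was not available to us, so the comparison relies on the account in [1].

**Table I. Comparison of proofs.**

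| Prop. | Subject | Proof in [1] | Proof here |
|---|---|---|---|
| 2 | Efficiency | Reduction to full sharing from [2], then optimization | Sum of the identity |
| 3 | Returns to scale | Smoothness of the conjugate, inverse function theorem, second derivatives, a limit estimate | One interlacing inequality |
| 6 | Payment | A lemma and a proposition of [2] | The identity and three deviations |
| 7 | Repetition | Proposition 5 and a trigger strategy | The identity and a trigger strategy |
| 8 | Intervention | Reduction to Proposition 6 | The identity and a pointwise payoff bound |

One statement needs a qualification. Proposition 8 of [1] refers to "the" equilibrium outcome under intervention. As a claim about every equilibrium it is false, and we give a counterexample. We prove that the stated allocation is an equilibrium outcome, which is what the definition of an optimal intervention scheme in [1] requires, and that it is the only efficient one.

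The model, the price, and the intervention rule are due to Park and van der Schaar. They also observe that the price equalizes the effective costs of producing and downloading, and that it is a Lagrange multiplier once full sharing and delivery are imposed [1, Sec. V]. Lemma 1 extends this observation to all feasible allocations by keeping the term for undelivered content. Proving efficiency by adding up individual price inequalities is the classical argument for Lindahl equilibria [7]. Trigger strategies go back to Friedman [8], and the nesting argument for the core is Shapley's [9].

Section II presents the model and the identity. Sections III and IV treat the selfish and cooperative benchmarks. Sections V and VI prove the main theorem, Section VII treats enforced full sharing, and Section VIII concludes. The Appendix specifies play off the equilibrium path.

## II. Model

The content production and sharing (CPS) game of [1] has peers $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. They move simultaneously in each of three stages.

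- *Production:* Peer $i$ privately chooses $x_i\ge0$.
- *Sharing:* Peer $i$ offers $y_i\in[0,x_i]$, and then $\mathbf y$ becomes public.
- *Transfer:* Peer $i$ downloads $z_{ij}\in[0,y_j]$ from each $j\ne i$.

Write $d_i=\sum_{j\ne i}z_{ij}$ for download, $u_i=\sum_{j\ne i}z_{ji}$ for upload, and $c_i=x_i+d_i$ for consumption. Peer $i$ has utility
$$v_i=f(c_i)-\kappa x_i-\delta d_i-\sigma u_i .$$
The function $f$ is twice continuously differentiable, with $f(0)=0$, with $f'>0>f''$ on $(0,\infty)$, and with $f'(x)\to0$ as $x\to\infty$. The costs satisfy $\delta,\sigma>0$ and $\delta+\sigma<\kappa<f'(0)<\infty$. These assumptions hold throughout.

For $0<\alpha\le f'(0)$, let $\hat x_\alpha=(f')^{-1}(\alpha)$. This is the unique maximizer of $f(x)-\alpha x$ on $x\ge 0$, and it is continuous and strictly decreasing in $\alpha$. Let $f^*(\alpha)$ denote the maximum. Put $[r]^+=\max\{r,0\}$ and
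$$s=\frac{\kappa-\delta-\sigma}{N}>0,\qquad p^*=\sigma+s,\qquad \beta=\delta+p^*,\qquad \gamma=\kappa+(N-1)\sigma .$$
Then $p^*=(\gamma-\delta)/N$ and $\beta=[\kappa+(N-1)(\delta+\sigma)]/N$, as in [1], and $\delta<\beta<\kappa<\gamma$. If downloaders pay uploaders $p^*$ per unit, peer $i$ receives
$$\pi_i=v_i+p^*(u_i-d_i).$$

**Lemma 1.** *At every feasible allocation,*
$$\pi_i=\big[f(c_i)-\beta c_i\big]-s\sum_{j\ne i}(x_i-z_{ji}).\tag{1}$$
*Hence $\pi_i\le f^*(\beta)$, with equality if and only if $c_i=\hat x_\beta$ and $z_{ji}=x_i$ for all $j\ne i$.*

*Proof:* Substitute $\kappa=\beta+(N-1)s$ into $\pi_i=f(c_i)-\kappa x_i-\beta d_i+su_i$. The bound and its equality case follow from $z_{ji}\le y_i\le x_i$. ∎

Following [1], we use pure strategies and call a profile a *sequential equilibrium* (SE) if it is optimal for each peer at every information set, given that peer's beliefs. A peer is believed to have produced its prescribed amount unless its observed sharing departs from its strategy.

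Suppose that downloading costs $\alpha$ per unit, so that $\alpha=\delta$ without payments and $\alpha=\beta$ under the price $p^*$. A peer's download does not affect its upload. By strict concavity, its transfer choice is optimal, under any beliefs, exactly when it obeys the rule
$$D(\alpha):\qquad d_i=\min\Big\{[\hat x_\alpha-x_i]^+,\ \sum_{j\ne i}y_j\Big\}.$$
Let $a_i=x_i+\sum_{j\ne i}y_j$ be the content within reach of peer $i$. Under $D(\alpha)$ we have $c_i\ge\min\{a_i,\hat x_\alpha\}$. In particular, a peer with $a_i\le\hat x_\alpha$ downloads everything offered. We make no assumption on how other peers divide their downloads among sources.

To show that an allocation is an SE outcome, we check that no peer gains by deviating while the others keep their production and sharing levels and follow $D(\alpha)$. Lemma 2 in the Appendix completes the strategies in every case where we do this.

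## III. Non-Cooperative Analysis

The first benchmark is *autarky*, in which $x_i=\hat x_\kappa$ and $y_i=d_i=0$ for all $i$. The proof below fills in the sketch in [1].

**Proposition 1.** *Autarky is the unique SE outcome of the CPS game.*

*Proof:* If the others share nothing, then
$$v_i\le f(x_i)-\kappa x_i\le f^*(\kappa),\tag{2}$$
so autarky is an SE outcome. In any SE, peer $i$ could save $\sigma u_i$ by sharing nothing and keeping its other choices. Hence there are no transfers, and optimal production is $x_i=\hat x_\kappa<\hat x_\delta$. Under $D(\delta)$, such a peer downloads nothing only if nothing is offered. Thus $\mathbf y=0$. ∎

## IV. Cooperative Schemes

As in [1], an allocation is called *Pareto efficient* (PE) if it maximizes $\sum_i v_i$.

**Proposition 2.** *An allocation is PE if and only if*
$$\sum_i x_i=\hat x_\beta\quad\text{and}\quad x_i=y_i=z_{ji}\ \text{ for all } j\ne i.\tag{3}$$
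*Equivalently, $\pi_i=f^*(\beta)$ for all $i$.*

*Proof:* Payments cancel, so Lemma 1 gives $\sum_i v_i=\sum_i\pi_i\le Nf^*(\beta)$. The equality conditions of the lemma, taken over all $i$, are exactly (3), and they can be met. ∎

Since $\beta<\kappa$, cooperation raises each peer's consumption from $\hat x_\kappa$ to $\hat x_\beta$. It raises total utility from $\Pi^{NC}=Nf^*(\kappa)$ to $\Pi^{PE}=Nf^*(\beta)$, and total transfer from $0$ to $(N-1)\hat x_\beta$. The remainder of this section is not needed for the main theorem.

Let $\tilde\beta(n)=[\kappa+(n-1)(\delta+\sigma)]/n$. By Proposition 2, and directly for $n=1$, the largest total utility of $n$ peers is $G(n)=nf^*(\tilde\beta(n))$. Set $G(0)=0$. Define the average utility $g(n)=G(n)/n$ and the marginal product $MP(n)=G(n)-G(n-1)$.

**Proposition 3.** *Both $g(n)$ and $MP(n)$ increase strictly to $f^*(\delta+\sigma)$, and $MP(n)>g(n)$ for $n\ge2$.*

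*Proof:* Let $\phi(x)=f(x)-(\delta+\sigma)x$. Then
$$G(n)=\max_{x\ge0}\,\{n\phi(x)-(\kappa-\delta-\sigma)x\}.$$
The unique maximizers are $X_0=0$ and $X_n=\hat x_{\tilde\beta(n)}$, which increase strictly to $\hat x_{\delta+\sigma}$. Trying $X_n$ in the problems for $n\pm1$ gives $G(n\pm1)>G(n)\pm\phi(X_n)$. That is,
$$MP(n)<\phi(X_n)<MP(n+1)\qquad(n\ge1).$$
So $MP$ increases strictly to $\phi(\hat x_{\delta+\sigma})=f^*(\delta+\sigma)$. The other claims follow because $g(n)$ is the mean of $MP(1),\dots,MP(n)$. ∎

Consider the coalitional game in which $S\subseteq\mathcal N$ is worth $G(|S|)$, and write $w(S)=\sum_{i\in S}w_i$. Its *core* consists of the profiles $\mathbf w$ with $w(S)\ge G(|S|)$ for all $S$ and with equality for $S=\mathcal N$.

**Proposition 4.** *(i) The core is the polytope whose vertices are the permutations of $(MP(1),\dots,MP(N))$. The utility profile of an allocation lies in the core if and only if (3) holds and, for all nonempty $S$,*
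$$\sum_{i\in S}x_i\le|S|\,\frac{f(\hat x_\beta)-\delta\hat x_\beta-g(|S|)}{\gamma-\delta}.$$
*(ii) The Shapley value gives each peer $f^*(\beta)$. It is attained at the symmetric PE allocation, where $x_i=\hat x_\beta/N$.*

*Proof:* (i) The core is a bounded polyhedron. At a core point, call $S$ *tight* if $w(S)=G(|S|)$. If two tight sets $S,T$ were not nested, the strict increase of $MP$ would give the contradiction
$$w(S\setminus T)\ge G(|S\cup T|)-G(|T|)>G(|S|)-G(|S\cap T|)\ge w(S\setminus T).$$
A vertex has $N$ independent tight constraints, so its nonempty tight sets form a chain of sizes $1,\dots,N$. It is therefore one of the stated permutations. Conversely, any $k$ entries of such a permutation sum to at least $G(k)$, with equality for the $k$ smallest. It is thus a core point with $N$ independent tight constraints.

The claim about allocations follows from Proposition 2, since (3) gives $v_i=f(\hat x_\beta)-\delta\hat x_\beta-(\gamma-\delta)x_i$.

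(ii) By its symmetry and efficiency axioms, the Shapley value divides $G(N)$ equally. At the symmetric PE allocation $u_i=d_i$, so $v_i=\pi_i=f^*(\beta)$. ∎

Suppose next that the designer fixes the sharing levels at $\mathbf y^e$, which requires $x_i\ge y_i^e$.

**Proposition 5.** *If $\hat x_\kappa\le\sum_i y_i^e\le\hat x_\delta$, the unique SE outcome has $x_i=y_i^e=z_{ji}$ for all $j\ne i$.*

*Proof:* Peer $i$ cannot affect $u_i$. With $\alpha=f'(\sum_j y_j^e)\in[\delta,\kappa]$, it maximizes
$$v_i+\sigma u_i=[f(c_i)-\alpha c_i]-(\kappa-\alpha)x_i+(\alpha-\delta)d_i .$$
Producing $y_i^e$ and downloading everything maximizes all three terms. No other choice does, since the first term fixes $x_i+d_i$ and at least one of the other two has a nonzero coefficient. ∎

## V. Payment Schemes

Under the linear price $p^*$, peer $i$ maximizes $\pi_i$. Lemma 1 bounds this payoff, and we show that in equilibrium each peer can reach the bound.

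**Proposition 6.** *Under the price $p^*$, the SE outcomes are exactly the PE allocations. In each of them, every peer receives $f^*(\beta)$.*

*Proof:* A PE allocation gives every peer its largest feasible payoff $f^*(\beta)$, so it is an SE outcome.

Conversely, fix an SE. We first show that $\mathbf y=\mathbf x$. Choose $i$ to maximize $x_i-y_i$, and suppose that this amount is positive. Since $a_j=(x_j-y_j)+\sum_k y_k$, we have $a_j\le a_i$ for all $j$.

- If $a_i<\hat x_\beta$, the others download everything, and still do so if $i$ shares slightly more. By (1), this raises $\pi_i$.
- If $a_i\ge\hat x_\beta$, then $c_i\ge\hat x_\beta$, so $f'(c_i)\le\beta<\kappa$. Peer $i$ gains by producing slightly less with the same sharing and downloads, a change that nobody observes.

Both cases contradict equilibrium, so $\mathbf y=\mathbf x$.

Now any peer $i$ can produce and share $t=[\hat x_\beta-\sum_{j\ne i}x_j]^+$ and download $\hat x_\beta-t$. Every other peer $j$ then takes $z_{ji}=t$. This is trivial if $t=0$, and otherwise holds because $a_j=\hat x_\beta$. By Lemma 1, the deviation earns $f^*(\beta)$. Hence every equilibrium payoff equals $f^*(\beta)$, and the outcome is PE by Proposition 2. ∎

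## VI. Differential Service Schemes

No payments are made in this section, but Lemma 1 still bounds the gain from a deviation.

### A. Repeated Game Model

Let the CPS game be repeated indefinitely. Peers use the limit of means criterion, evaluating a utility stream by the lower limit of its averages. An allocation is *participation-efficient* if it is PE and gives each peer a utility of at least $f^*(\kappa)$.

**Proposition 7.** *Every participation-efficient allocation is played in all periods of some SE of the repeated game.*

*Proof:* Mark the allocation by a superscript $o$. As long as $\mathbf y=\mathbf y^o$ in all earlier periods, let peer $i$ produce $x_i^o$ and share $\min\{x_i,x_i^o\}$, where $x_i$ is its actual production. After any other history, let it produce $\hat x_\kappa$ and share nothing. Downloads always follow $D(\delta)$.

Suppose that the other peers follow these strategies. In a period before punishment in which $y_i=y_i^o$, we have $u_i=u_i^o$ and $d_i\le d_i^o$. Lemma 1 gives
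$$v_i=\pi_i+p^*(d_i-u_i)\le f^*(\beta)+p^*(d_i^o-u_i^o)=v_i^o .$$
During punishment, (2) gives $v_i\le f^*(\kappa)\le v_i^o$. Finitely many periods have no effect on the limit of means. Hence peer $i$ can get at most $v_i^o$ from an information set where it can still avoid punishment, and at most $f^*(\kappa)$ from any other. Its strategy attains the bound in both cases. ∎

### B. Intervention Model

The intervention rule of [1] raises peer $i$'s unit cost of download by $q^*(r_i)=p^*[1-r_i]^+$, where $r_i=u_i/d_i$. A peer that downloads nothing bears no extra cost. The payoff is therefore
$$\psi_i=v_i-p^*[d_i-u_i]^+=\min\{v_i,\pi_i\}.\tag{4}$$

**Proposition 8.** *Under the intervention rule $q^*$:*

*(i) The symmetric PE allocation is an SE outcome. In it, $q^*(r_i)=0$ and every peer receives its largest feasible payoff $f^*(\beta)$.*

*(ii) No other PE allocation is an SE outcome.*

*(iii) Autarky is also an SE outcome.*

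*Proof:* (i) We always have $\psi_i\le\pi_i\le f^*(\beta)$. At the symmetric PE allocation $u_i=d_i>0$, so $q^*(r_i)=0$ and both inequalities are equalities.

(ii) At any other PE allocation, some peer has $x_i>\hat x_\beta/N$, and so $u_i>d_i$. Let it produce and share $\varepsilon$ less. The others still download everything, because $a_j<\hat x_\beta$ and their marginal cost of download is at most $\beta$. For small $\varepsilon$, peer $i$ incurs no intervention. It saves $\gamma\varepsilon$ and loses $\beta\varepsilon+o(\varepsilon)$, which is a net gain.

(iii) If the others share nothing, then $\psi_i\le v_i\le f^*(\kappa)$ by (2), with equality at autarky. ∎

*Remark.* Part (iii) is the counterexample announced in Section I. The argument in [1] uses the agreement of $\psi_i$ and $\pi_i$ on the region $u_i\le d_i$. However, the deviation that upsets autarky under pricing leaves this region, and intervention does not reward it. Scrip systems have a similar equilibrium in which nobody volunteers [11].

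## VII. Enforced Full Sharing

Suppose that the designer imposes $y_i=x_i$ but leaves production free. Let $\tilde x_\gamma$ maximize $f(x)-\gamma x$ over $x\ge0$. It equals $0$ when $\gamma\ge f'(0)$.

**Proposition 9.** *With enforced full sharing, the SE outcomes are exactly the allocations with $\sum_i x_i=\tilde x_\gamma$ and $x_i=y_i=z_{ji}$ for all $j\ne i$.*

*Proof:* Fix the others' production, and put $R=\sum_{j\ne i}x_j$ and $t=[\hat x_\delta-R]^+$. Suppose that $x_i\ge t$. For $j\ne i$, rule $D(\delta)$ gives $\hat x_\delta\le c_j\le R+z_{ji}$, so $z_{ji}\ge t$. Therefore
$$v_i\le f^*(\delta)-(\kappa-\delta)x_i-\sigma(N-1)t,$$
with equality at $x_i=t$. Every $x_i>t$ is thus worse than $t$.

If $t>0$ and $x_i\le t$, everything is downloaded and $v_i=f(x_i+R)-\gamma x_i-\delta R$. Whether or not $t=0$, the unique best reply is therefore $x_i=[\tilde x_\gamma-R]^+$, a form familiar from voluntary provision of public goods [10]. These equations hold for all $i$ exactly when $\sum_i x_i=\tilde x_\gamma$. Since $\tilde x_\gamma<\hat x_\delta$, everything is then downloaded. ∎

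Total utility at these outcomes is $\Pi^{FS}=N[f(\tilde x_\gamma)-\beta\tilde x_\gamma]$. The prices of anarchy, no sharing, and underproduction are
$$PoA=\frac{\Pi^{NC}}{\Pi^{PE}},\qquad PoNS=\frac{\Pi^{NC}}{\Pi^{FS}},\qquad PoU=\frac{\Pi^{FS}}{\Pi^{PE}},$$
with $PoNS=\infty$ when $\Pi^{FS}=0$.

**Proposition 10.** *For fixed $N\ge2$, we have $PoA\in(0,1)$, $PoNS\in(0,\infty]$, and $PoU\in[0,1)$. The bounds are tight as the costs vary, for every fixed $f$.*

*Proof:* The ranges follow from $0\le\tilde x_\gamma<\hat x_\kappa<\hat x_\beta$ and $0<f^*(\kappa)<f^*(\beta)$. Three limits give tightness.

- Fix $\kappa$, and let $\sigma\to0$ and $\delta\to\kappa$ with $\delta+\sigma<\kappa$. Then $\beta,\gamma\to\kappa$, so $PoA\to1$ and $PoU\to1$.
- Fix $\delta$ and $\sigma$, and let $\kappa\uparrow f'(0)$. Then $f^*(\kappa)\to0$ while $\beta$ stays bounded away from $f'(0)$, so $PoA\to0$. Eventually $\gamma>f'(0)$, so $PoU=0$ and $PoNS=\infty$.
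- Fix $\kappa$ and $\delta$, and let $\sigma\to0$. Then $\Pi^{FS}/N\to f^*(\kappa)+\frac{N-1}{N}(\kappa-\delta)\hat x_\kappa$. Concavity gives $f^*(\kappa)\le(f'(0)-\kappa)\hat x_\kappa$, so the limit of $PoNS$ is at most $2(f'(0)-\kappa)/(\kappa-\delta)$. This tends to $0$ as $\kappa\uparrow f'(0)$. ∎

In particular, enforced full sharing can either raise or lower welfare.

## VIII. Conclusion and Future Directions

For identical peers with linear costs, identity (1) shows that an efficient allocation maximizes all the priced payoffs at once. Payment makes these the actual payoffs, repetition prevents a peer from profitably raising its net download, and intervention gives payoffs that never exceed them. Among the three schemes, only payment also removes every inefficient pure equilibrium. It would be useful to know how far that stronger conclusion extends to mixed strategies and to the heterogeneous networks of [5].

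## Appendix: Play off the Equilibrium Path

**Lemma 2.** *In any of the one-shot games above, let $\alpha=\beta$ under payment or intervention and $\alpha=\delta$ otherwise. Consider an allocation $(\mathbf x^o,\mathbf y^o,\mathbf Z^o)$ of that game in which everything offered is downloaded and $a_j\le\hat x_\alpha$ for all $j$. Under intervention, assume also that $x_j^o+(N-1)y_j^o\le\hat x_\beta$ for all $j$. If no peer gains by deviating while the others keep $(x_j^o,y_j^o)$ and follow $D(\alpha)$, then the allocation is an SE outcome.*

The allocations claimed as one-shot SE outcomes above all meet these conditions. In particular, $x_j^o+(N-1)y_j^o$ equals $\hat x_\beta$ at the symmetric PE allocation and $\hat x_\kappa$ at autarky.

*Proof:* Prescribe $x_i^o$ followed by $y_i^o$. Wherever $D(\alpha)$ is prescribed, divide the download in proportion to the others' offers. Each $z_{ij}$ is then continuous in $\mathbf y$, including where the offers vanish, because $0\le z_{ij}\le y_j$. In the games without intervention, prescribe $D(\alpha)$ at every stage-three information set.

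Under intervention, two kinds of peers have downloads that are optimal whatever the others do.

- A peer that chose $(x_j^o,y_j^o)$ has $u_j\le(N-1)y_j^o\le\hat x_\beta-x_j^o$. By (4), its marginal cost of download is at most $\beta$, and equals $\beta$ once $c_j>\hat x_\beta$. So $D(\beta)$ is optimal.
- A peer with $x_j\ge\hat x_\delta$ does best by downloading nothing.

Prescribe these downloads. Let a peer seen to share $y_j\ne y_j^o$ be believed to have produced $\max\{y_j,\hat x_\delta\}$. Each peer then believes every other peer to be of one of the two kinds, and so expects a definite upload. At each remaining stage-three information set, prescribe a best download against that upload. One exists by compactness.

Finally, in any of the games, suppose that peer $i$ has produced $x_i\ne x_i^o$. Its payoff against the others' strategies is continuous in $(y_i,\mathbf z_i)$ on a compact feasible set. Prescribe the sharing level of a maximizer. The only choices left to check are $x_i^o$ and $y_i^o$, and they are optimal by hypothesis. ∎

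After a deviation by a single peer, every prescribed download is optimal against the true production profile. The choice of beliefs matters only after two or more peers have deviated.

## References

[1] J. Park and M. van der Schaar, "A game theoretic analysis of incentives in content production and sharing over peer-to-peer networks," arXiv:0910.4618, 2009.

[2] J. Park and M. van der Schaar, "Pricing and incentives in peer-to-peer networks," in *Proc. IEEE INFOCOM*, 2010.

[3] P. Golle, K. Leyton-Brown, and I. Mironov, "Incentives for sharing in peer-to-peer networks," in *Proc. 3rd ACM Conf. Electronic Commerce*, 2001.

[4] P. Antoniadis, C. Courcoubetis, and R. Mason, "Comparing economic incentives in peer-to-peer networks," *Computer Networks*, vol. 46, pp. 133–146, 2004.

[5] J. Park and M. van der Schaar, "Content pricing in peer-to-peer networks," in *Proc. NetEcon*, 2010.

[6] Y. Zhang, J. Park, and M. van der Schaar, "Production and network formation games with content heterogeneity," arXiv:1109.4201, 2011.

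[7] D. K. Foley, "Lindahl's solution and the core of an economy with public goods," *Econometrica*, vol. 38, pp. 66–72, 1970.

[8] J. W. Friedman, "A non-cooperative equilibrium for supergames," *Review of Economic Studies*, vol. 38, pp. 1–12, 1971.

[9] L. S. Shapley, "Cores of convex games," *International Journal of Game Theory*, vol. 1, pp. 11–26, 1971.

[10] T. Bergstrom, L. Blume, and H. Varian, "On the private provision of public goods," *Journal of Public Economics*, vol. 29, pp. 25–49, 1986.

[11] E. J. Friedman, J. Y. Halpern, and I. Kash, "Efficiency and Nash equilibria in a scrip system for P2P networks," arXiv:0705.4094, 2007.
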